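\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumptions}[Theorem]{Assumptions}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\bar X}
\newcommand{\ba}{\bar\alpha}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The maximum principle with multiple random terminal times: a short proof for prescribed times, and counterexamples for hitting times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cordoni and Di Persio stated a necessary and a sufficient maximum principle for a controlled system whose components are removed as they hit given barriers. As Cesari and Zheng observed, their argument treats the hitting times as independent of the control. We give a short proof of the principle for arbitrary stopping times that do not depend on the control. One integration by parts yields the first order necessary condition and, under convexity, the sufficient condition, with no backward induction and no first variation process. For actual hitting times both original statements are false, as two linear--quadratic examples show. In that case we prove a necessary condition with a different adjoint process, assuming a compact control set and an uncontrolled, non-degenerate diffusion coefficient.
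\end{abstract}

\textbf{AMS Classification subjects:} 93E20, 49K45, 60H10.\medskip

\textbf{Keywords or phrases:} Stochastic maximum principle, multiple default times, hitting times, increment formula.

\section{Introduction}

The stochastic maximum principle describes an optimal control through a Hamiltonian and a backward stochastic differential equation (BSDE), see, e.g., \cite{Ben,Bis,Peng,YZ}. In models of credit and systemic risk the dynamics and the costs change at each default, so that one needs a principle for several random terminal times. There are two kinds of such models. In the first the default times are \emph{prescribed}: they are random, but the controller cannot affect them, see, e.g., \cite{Pham}. In the second they are \emph{hitting times} of the controlled state.

Cordoni and Di Persio \cite{CDP} consider a model of the second kind, with $n$ components that default in an order not known in advance. Their main result is a maximum principle, in necessary and in sufficient form \cite[Th.~2.8, Th.~2.11]{CDP}, whose adjoint process solves a chain of BSDEs, one for each set of defaulted components.

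This result cannot be proved as stated, because it is false. Cesari and Zheng \cite{CZ} pointed out that the proofs in \cite{CDP} keep the stopping times fixed while the control varies, and so concern prescribed times only. They also gave a liquidation problem, in which the component that hits the barrier carries no noise, where the usual necessary condition fails. There is a second, smaller, difficulty. The variational inequality in \cite[Th.~2.8]{CDP} is said there to be equivalent to the minimization of the Hamiltonian, and this requires a further hypothesis.

The main purpose of the present paper is to give a short proof of the principle once these two points are corrected. Theorems \ref{THM:N} and \ref{THM:S} hold for any prescribed stopping times and any prescribed random order of default. They have the adjoint equations of \cite{CDP} and need no more regularity than is assumed there. In particular, the diffusion coefficient may be controlled and degenerate. The variational inequality holds in this generality. The minimization form holds if the Hamiltonian is convex in the control, or if the diffusion coefficient is uncontrolled.

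The proofs known to us for problems with several terminal times \cite{CDP,Gou,Yang} follow the scheme of \cite{Ben}. One introduces the first variation of the state, shows that it is the limit of difference quotients, and removes it again by duality on each interval. Sufficiency takes a separate computation, and in \cite{CDP} both arguments are run through a backward induction. We regard the set of defaulted components as a random coefficient, so that there is one state equation and one BSDE. A single integration by parts then gives an exact formula for the increment of the cost, and both theorems follow from it. The state is never differentiated with respect to the control.

For one deterministic horizon the increment formula is classical. It underlies Rozonoer's proof of the deterministic principle \cite{Roz} and sufficiency proofs in the style of Mangasarian \cite{Man}, including the one in \cite{CDP}. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma~2.3]{KSS} use it, under second order smoothness, to analyse a numerical scheme, and our choice of a short time interval by averaging resembles their Lemma~3.2. Adjoint processes that jump at deterministic times appear in \cite{Yang}. Our contribution is to obtain the whole principle for multiple random times from this formula, with $C^1$ data.

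We then return to hitting times. Two examples with non-degenerate noise, which satisfy all the assumptions of \cite{CDP}, refute the necessary and the sufficient statement respectively. Theorem \ref{THM:H} shows that, for a compact control set and an uncontrolled non-degenerate diffusion coefficient, an optimal control does minimize the Hamiltonian once the adjoint process is changed. Its proof adapts the martingale method of Davis and Varaiya \cite{DV} and Elliott \cite{Ell} to controls adapted to a given Brownian motion. We claim no principle for hitting times outside these hypotheses.

Section \ref{SEC:GS} describes the two problems. Sections \ref{SEC:N} and \ref{SEC:S} contain the complete proof for prescribed times. Section \ref{SEC:H}, which that proof does not use, treats hitting times.

\section{The general setting}\label{SEC:GS}

Let $W$ be a standard $n$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $(\cF_t)$. Let $A\subset\RR^n$ be a product of non-empty closed intervals. We write $L^2$ for the progressively measurable processes that are square integrable for $dt\otimes d\PP$, and $\cA$ for the $A$-valued ones. For processes, ``a.e.'' refers to $dt\otimes d\PP$, and $\|X\|_*^2:=\EE\sup_{t\le T}|X(t)|^2$.

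To each set $\pi\subsetneq\{1,\dots,n\}$ of defaulted components correspond a drift $B^\pi(t,x,a)\in\RR^n$, a diagonal $n\times n$ matrix $\Sigma^\pi(t,x,a)$, a running cost $L^\pi(t,x,a)$ and a terminal cost $G^\pi(t,x)$. The rows of $B^\pi$ and $\Sigma^\pi$ with index in $\pi$ vanish. For $\pi=\{1,\dots,n\}$ all the data are zero.

In \cite{CDP} the defaulted coordinates of the state and of the control are set to zero. We substitute these zeros into the data, which thus depend on the surviving coordinates only. The value of a defaulted coordinate is then irrelevant, and we leave it where it was. This makes the state continuous.

\begin{Assumptions}\label{ASS}
The data are Borel, continuously differentiable in $(x,a)\in\RR^n\times A$, and bounded in $t$ at some fixed point $(x,a)$. Moreover, for a constant $C$,
\[
|\partial_{x,a}B^\pi|+|\partial_{x,a}\Sigma^\pi|\le C,\qquad
|\partial_{x,a}L^\pi|\le C(1+|x|+|a|),\qquad
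|\partial_xG^\pi|\le C(1+|x|).
\]
\end{Assumptions}

These conditions follow from \cite[Assumptions 2.1, 2.3, 2.7]{CDP}, imposed in every regime. They also allow quadratic terminal costs.

A \emph{schedule} $S$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_n\le T$ and random sets $\emptyset=\pi_0\subset\pi_1\subset\dots\subset\pi_n$, where $\pi_k$ has $k$ elements and is $\cF_{\tau_k}$-measurable. Put $\pi(t):=\pi_k$ on $[\tau_k,\tau_{k+1})$ and $\pi(t):=\pi_n$ on $[\tau_n,T]$, and define the random coefficients
\[
(B,\Sigma,L)(t,x,a):=(B^{\pi(t)},\Sigma^{\pi(t)},L^{\pi(t)})(t,x,a),\qquad
G_k(x):=\one_{\{\tau_{k-1}<T\}}G^{\pi_{k-1}}(\tau_k,x).
\]
The state and the cost of $\alpha\in\cA$ are
\begin{gather}
dX(t)=B(t,X(t),\alpha(t))\,dt+\Sigma(t,X(t),\alpha(t))\,dW(t),\qquad X(0)=x_0,\label{EQN:X}\\
J_S(\alpha):=\EE\Big[\int_0^TL(t,X(t),\alpha(t))\,dt+\sum_{k=1}^nG_k(X(\tau_k))\Big].\label{EQN:J}
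\end{gather}
Thus each stage pays its own terminal cost, as in Example~2.1 and in the proofs of \cite{CDP}. The indicator in $G_k$ discards the stages that start at $T$, and it may be omitted without affecting anything below.

We distinguish two problems.
\begin{description}
\item[Prescribed times.] A schedule $S$ is given, and $J_S$ is minimized over $\cA$.
\item[Hitting times.] Barriers $v^{i;\pi}\in\RR$ are given. Each control generates its own schedule $S(\alpha)$, obtained by solving \eqref{EQN:X} stage by stage with
\[
\tau_{k+1}:=T\wedge\inf\{t\ge\tau_k:\ X^i(t)=v^{i;\pi_k}\text{ for some }i\notin\pi_k\}.
\]
The set $\pi_{k+1}$ is $\pi_k$ together with the least such index $i$, or with the least surviving index if no barrier is hit. One minimizes $J(\alpha):=J_{S(\alpha)}(\alpha)$ over $\cA$.
\end{description}
The statements of \cite{CDP} concern $J$. Their proofs compare $J_{S}(\alpha)$ with $J_{S}(\ba)$ for the single schedule $S=S(\ba)$, see \cite[eq.~(15)]{CDP}.

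We use two standard facts about equations with random Lipschitz coefficients, see \cite{PP} and \cite[Ch.~3--4]{Zha}. Time arguments are omitted when no confusion can arise.

First, for a given schedule, \eqref{EQN:X} has a unique solution and $\|X\|_*<\infty$. If the control is bounded, then $\sup_t|X(t)|$ has moments of all orders. The states $X,\bX$ of two controls $\alpha,\ba$ satisfy
\begin{equation}\label{EQN:Stab}
\|X-\bX\|_*^2\le C\,\EE\Big[\Big(\int_0^T|B(\bX,\alpha)-B(\bX,\ba)|\,dt\Big)^2+\int_0^T|\Sigma(\bX,\alpha)-\Sigma(\bX,\ba)|^2dt\Big].
\end{equation}

Second, consider a BSDE on $[0,T]$ with a square integrable terminal value and a progressively measurable generator $f$, uniformly Lipschitz in $(y,z)$, with $f(\cdot,0,0)\in L^2$. It has a unique adapted solution $(y,z)$ with $y$ continuous, $\|y\|_*<\infty$ and $z\in L^2$.

\subsection{A necessary maximum principle}\label{SEC:N}

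Fix a schedule $S$ and a control $\ba\in\cA$ with state $\bX$. Define
\[
H(t,x,a,y,z):=B(t,x,a)\cdot y+\Tr[\Sigma(t,x,a)^*z]+L(t,x,a),\qquad g_k:=\partial_xG_k(\bX(\tau_k)).
\]
The adjoint equation is
\begin{equation}\label{EQN:Y}
Y(t)=\sum_{k=1}^ng_k\one_{\{t<\tau_k\}}+\int_t^T\partial_xH(s,\bX,\ba,Y,Z)\,ds-\int_t^TZ\,dW.
\end{equation}
It has a unique adapted solution with $\|Y\|_*<\infty$ and $Z\in L^2$. Indeed, the process $K(t):=\sum_kg_k\one_{\{\tau_k\le t\}}$ is adapted and $\|K\|_*<\infty$. For $\tilde Y:=Y+K$, equation \eqref{EQN:Y} is the ordinary BSDE with terminal value $K(T)$ and Lipschitz generator $\partial_xH(t,\bX,\ba,y-K(t),z)$.

Equation \eqref{EQN:Y} is the adjoint system \cite[eq.~(13)]{CDP} written on one line. To see this, put $Y^k:=\tilde Y-g_1-\dots-g_k$. After $\tau_n$ the generator vanishes and $K(T)$ is known, so $Y^n=0$ there. For $0\le k<n$ we get
\[
-dY^k=\partial_xH(t,\bX,\ba,Y^k,Z)\,dt-Z\,dW\ \text{ on }[\tau_k,\tau_{k+1}],\qquad
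Y^k(\tau_{k+1})=g_{k+1}+Y^{k+1}(\tau_{k+1}).
\]
Splitting according to the value of $\pi_k$ gives that system. Conversely, the same substitution turns a solution of the system into a solution of \eqref{EQN:Y}.

From now on $\cH(t,x,a):=H(t,x,a,Y(t),Z(t))$. By Assumptions \ref{ASS},
\begin{equation}\label{EQN:Growth}
|\partial_{x,a}\cH(t,x,a)|\le C\big(1+|x|+|a|+|Y(t)|+|Z(t)|\big).
\end{equation}

\begin{Theorem}[Necessary maximum principle, prescribed times]\label{THM:N}
Let Assumptions \ref{ASS} hold, let $S$ be any schedule, and let $\ba$ minimize $J_S$. Then, a.e.,
\begin{equation}\label{EQN:VI}
\partial_a\cH(t,\bX(t),\ba(t))\cdot(\ba(t)-a)\le0\qquad\text{for all }a\in A.
\end{equation}
Suppose in addition that $\cH(t,\bX(t),\cdot)$ is a.e.\ convex, or that $\Sigma$ does not depend on $a$. Then, a.e.,
\begin{equation}\label{EQN:Min}
\cH(t,\bX(t),\ba(t))=\min_{a\in A}\cH(t,\bX(t),a).
\end{equation}
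\end{Theorem}

\begin{Remark}
The idea is to pair $Y$ with the actual difference of two states. The adjoint equation cancels the part of the cost increment that is linear in this difference. Hence only the size of the difference matters, and \eqref{EQN:Stab} controls it.
\end{Remark}

\begin{proof}
\emph{The increment formula.} Let $\alpha\in\cA$ have state $X$. Put $\Delta:=X-\bX$ and $\delta B:=B(X,\alpha)-B(\bX,\ba)$, and define $\delta\Sigma$ likewise. The process $\Delta$ is continuous, $\Delta(0)=0=Y(T)$, and $dY=-\partial_x\cH(\bX,\ba)\,dt+Z\,dW-dK$. It\^o's product rule for $Y\cdot\Delta$ therefore gives
\[
0=\EE\int_0^T\big(\delta B\cdot Y+\Tr[\delta\Sigma^*Z]-\partial_x\cH(\bX,\ba)\cdot\Delta\big)\,dt-\sum_k\EE\,g_k\cdot\Delta(\tau_k).
\]
The stochastic integrals have mean zero by the Burkholder--Davis--Gundy inequality, since each integrand is the product of a process in $L^2$ and a process of finite norm $\|\cdot\|_*$. Adding this identity to the difference of the costs \eqref{EQN:J}, we obtain
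\begin{equation}\label{EQN:Inc}
\begin{split}
J_S(\alpha)-J_S(\ba)={}&\EE\int_0^T\big[\cH(X,\alpha)-\cH(\bX,\ba)-\partial_x\cH(\bX,\ba)\cdot\Delta\big]\,dt\\
&+\sum_k\EE\big[G_k(X(\tau_k))-G_k(\bX(\tau_k))-g_k\cdot\Delta(\tau_k)\big].
\end{split}
\end{equation}
Optimality of $\ba$ has not been used so far.

We claim that, as $\alpha\to\ba$ in $L^2$,
\begin{equation}\label{EQN:Exp}
J_S(\alpha)-J_S(\ba)=\EE\int_0^T\big[\cH(\bX,\alpha)-\cH(\bX,\ba)\big]\,dt+o(\|\Delta\|_*).
\end{equation}
By \eqref{EQN:Inc}, with $X_\lambda:=\bX+\lambda\Delta$, the remainder equals
\[
\int_0^1\EE\Big\{\int_0^T\big[\partial_x\cH(X_\lambda,\alpha)-\partial_x\cH(\bX,\ba)\big]\cdot\Delta\,dt
+\sum_k\big[\partial_xG_k(X_\lambda(\tau_k))-g_k\big]\cdot\Delta(\tau_k)\Big\}\,d\lambda.
\]
By \eqref{EQN:Stab} we have $\|\Delta\|_*\to0$. The derivatives being continuous, the square brackets tend to zero in measure, as functions of $(\lambda,t,\omega)$ and of $(\lambda,\omega)$ respectively. Their squares are uniformly integrable, by \eqref{EQN:Growth} and the linear growth of $\partial_xG_k$. So the brackets tend to zero in mean square, and the Cauchy--Schwarz inequality gives \eqref{EQN:Exp}.

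\emph{Proof of \eqref{EQN:VI}.} Fix $a\in A$ and let $\Lambda$ be the set of $(t,\omega)$ where the inequality fails for this $a$. For $0<\varepsilon\le 1$ the control $\alpha:=\ba+\varepsilon(a-\ba)\one_\Lambda$ is admissible, and $\|\Delta\|_*=O(\varepsilon)$ by \eqref{EQN:Stab}. Divide \eqref{EQN:Exp} by $\varepsilon$ and let $\varepsilon\downarrow0$. Optimality, \eqref{EQN:Growth} and dominated convergence give
\[
0\le\EE\int_0^T\one_\Lambda\,\partial_a\cH(\bX,\ba)\cdot(a-\ba)\,dt.
\]
The integrand is negative on $\Lambda$, so $\Lambda$ is null. Letting $a$ range over a countable dense subset of $A$ proves \eqref{EQN:VI}.

\emph{Proof of \eqref{EQN:Min}.} In the convex case this follows from \eqref{EQN:VI}. Suppose that $\Sigma$ does not depend on $a$ and that \eqref{EQN:Min} fails. By continuity in $a$, there are $a\in A$ and $\kappa>0$ such that the set
\[
\{\cH(\bX,a)\le\cH(\bX,\ba)-\kappa,\ |\ba|\le1/\kappa\}
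\]
has measure $m>0$. Cut $[0,T]$ into $N$ equal intervals. Over one of them lies a part of this set of measure at least $m/N$. Let $\alpha:=a$ on that part and $\alpha:=\ba$ elsewhere. As $N\to\infty$ we have $\alpha\to\ba$ in $L^2$, and $\|\Delta\|_*=O(1/N)$ by \eqref{EQN:Stab}. Then \eqref{EQN:Exp} gives $0\le-\kappa m/N+o(1/N)$, a contradiction.
\end{proof}

It is well known that \eqref{EQN:Min} needs some additional hypothesis, even for a deterministic horizon, see \cite{Peng} and \cite[Ch.~3]{YZ}. Here is an instance.

\begin{Example}
Let $n=1$, $\tau_1=T$, $A=[-1,1]$, $dX=\alpha\,dW$, $x_0=0$, $G=0$ and $L=x^2-\frac12(T-t)a^2$. By It\^o's isometry, $J_S(\alpha)=\frac12\EE\int_0^T(T-t)\alpha^2dt$. Hence $\ba=0$ is optimal, with $\bX=Y=Z=0$. But $\cH(t,0,a)=-\frac12(T-t)a^2$ has a strict maximum at $a=0$ for every $t<T$.
\end{Example}

\subsection{A sufficient maximum principle}\label{SEC:S}

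\begin{Theorem}[Sufficient maximum principle, prescribed times]\label{THM:S}
Let Assumptions \ref{ASS} hold, let $S$ be any schedule, and let $\ba\in\cA$ have state $\bX$ and adjoint pair $(Y,Z)$. Suppose that
\begin{description}
\item[(i)] each $G^\pi$ is convex in $x$;
\item[(ii)] $(x,a)\mapsto\cH(t,x,a)$ is a.e.\ convex;
\item[(iii)] \eqref{EQN:VI} or \eqref{EQN:Min} holds a.e.
\end{description}
Then $\ba$ minimizes $J_S$.
\end{Theorem}

\begin{proof}
Since $A$ is convex, \eqref{EQN:Min} implies \eqref{EQN:VI}. By (ii), the first bracket in \eqref{EQN:Inc} is at least $\partial_a\cH(\bX,\ba)\cdot(\alpha-\ba)$, which is non-negative by \eqref{EQN:VI}. The other brackets are non-negative by (i).
\end{proof}

\begin{Remark}
That the filtration is Brownian was used only to solve \eqref{EQN:Y}. In a larger filtration, for which $W$ is still a Brownian motion, both proofs apply unchanged to any solution of \eqref{EQN:Y} with $\|Y\|_*<\infty$ and $Z\in L^2$. The diagonal form of $\Sigma$ was not used at all.
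\end{Remark}

\section{The hitting time problem}\label{SEC:H}

If $S(\alpha)$ does not depend on $\alpha$, then Theorems \ref{THM:N} and \ref{THM:S} apply to $J$. In general neither extends to $J$.

\subsection{Two linear--quadratic counterexamples}

In both examples $n=1$, $A=[-2,2]$, the terminal cost is zero, and
\[
dX=\alpha\,dt+dW,\qquad X(0)=1,\qquad\tau:=T\wedge\inf\{t\ge0:X(t)=0\}.
\]
Thus $J(\alpha)=\EE\int_0^\tau L\,dt$, and $H=ay+z+L$ before $\tau$. Assumptions 2.1, 2.3, 2.7 and 2.10 of \cite{CDP} hold in both.

\begin{Example}[The necessary principle fails]\label{EX:N}
Let $T=1$ and $L=x+\frac12a^2+\frac12(1-t)^2$. For every control, $(1-t)X(t)$ vanishes at $t=\tau$. By It\^o's formula,
\[
\int_0^\tau X\,dt=1+\int_0^\tau(1-t)\alpha\,dt+\int_0^\tau(1-t)\,dW,
\]
and hence
\begin{equation}\label{EQN:Ex}
\int_0^\tau L\,dt=1+\frac12\int_0^\tau(\alpha+1-t)^2dt+\int_0^\tau(1-t)\,dW.
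\end{equation}
So $\ba(t)=t-1$ minimizes $J$. Its adjoint equation is $-dY=dt-Z\,dW$ with $Y(\tau)=0$, whence $Y(t)=\EE[\tau\mid\cF_t]-t$ on $\{t<\tau\}$. On that event
\[
\partial_aH=Y(t)+\ba(t)=\EE[\tau\mid\cF_t]-1<0,
\]
because from any positive position the state reaches $0$ before time $1$ with positive probability. Taking $a=2$, we see that \eqref{EQN:VI} fails a.e.\ on $\{t<\tau\}$, and therefore so does \eqref{EQN:Min}. This disproves \cite[Th.~2.8]{CDP}.
\end{Example}

\begin{Example}[The sufficient principle fails]
Let $L=\frac12(1+a^2)$ and $\ba=0$. Then $Y=Z=0$ and $\cH=L$, so conditions (i)--(iii) of Theorem \ref{THM:S} hold. The Brownian first passage time has infinite mean, so $J(0)=\frac12\EE\tau\to\infty$ as $T\to\infty$. For the control $\alpha=-1$ we have instead $0\le\EE X(\tau)=1-\EE\tau$, so that $J(-1)=\EE\tau\le1$. Hence $\ba$ is not optimal for large $T$. This disproves \cite[Th.~2.11]{CDP}.
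\end{Example}

Both examples extend to any $n$. It suffices to add constant components that start away from their barriers, and to set all costs to zero after the first default.

\subsection{A necessary maximum principle for non-degenerate noise}

Here we use a change of measure. It leaves the paths of the state unchanged, and with them the hitting times.

\begin{Assumptions}\label{ASS:H}
The set $A$ is compact and the matrices $\Sigma^\pi$ do not depend on $a$. There is $c>0$ such that $|\Sigma^\pi_{ii}|\ge c$ whenever $i\notin\pi$.
\end{Assumptions}

Let $\ba\in\cA$ have state $\bX$, and define $B,\Sigma,L,G_k$ and $H$ from the schedule $S(\ba)$. The realized cost is square integrable, so the martingale representation theorem gives $U\in L^2$ with
\[
\xi:=\int_0^TL(\bX,\ba)\,dt+\sum_kG_k(\bX(\tau_k))=J(\ba)+\int_0^TU\cdot dW.
\]
Let $\Sigma^+(t)$ be the bounded diagonal matrix obtained by inverting the non-zero entries of $\Sigma(t,\bX(t))$, and put $\hat Y:=\Sigma^+U$.

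\begin{Theorem}[Necessary maximum principle, hitting times]\label{THM:H}
Let Assumptions \ref{ASS} and \ref{ASS:H} hold, and let $\ba$ minimize $J$. Then, a.e.,
\[
H(t,\bX(t),\ba(t),\hat Y(t),0)=\min_{a\in A}H(t,\bX(t),a,\hat Y(t),0).
\]
\end{Theorem}

\begin{Remark}
In Example \ref{EX:N}, formula \eqref{EQN:Ex} gives $\hat Y(t)=1-t$ before $\tau$. The minimizer of $a\hat Y(t)+\frac12a^2$ is then $t-1$, which is the optimal control.
\end{Remark}

\begin{proof}
Fix $a\in A$ and put $\Gamma:=H(\bX,a,\hat Y,0)-H(\bX,\ba,\hat Y,0)$, a process in $L^2$. By continuity in $a$ and separability of $A$, it suffices to show that $\Gamma\ge0$ a.e.

\emph{Change of measure.} Let $0\le r<u\le T$ and $F\in\cF_r$. Put $\alpha:=a$ on $(r,u]\times F$ and $\alpha:=\ba$ elsewhere. The process $\theta:=\Sigma^+\big(B(\bX,\alpha)-B(\bX,\ba)\big)$ vanishes outside $(r,u]\times F$, and it is bounded by a constant independent of $r,u,F$. Define
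\[
D:=\exp\Big(\int_0^T\theta\cdot dW-\frac12\int_0^T|\theta|^2dt\Big),\qquad d\QQ:=D\,d\PP,\qquad W':=W-\int_0^\cdot\theta\,dt.
\]
By Girsanov's theorem $W'$ is an $(\cF_t)$-Brownian motion under $\QQ$, and
\[
d\bX=B(\bX,\alpha)\,dt+\Sigma(\bX)\,dW'.
\]
The schedule $S(\ba)$ is read off the path of $\bX$. So, under $\QQ$, the process $\bX$ is the state of the hitting time problem with noise $W'$ and control $\alpha$. Its expected cost is
\begin{equation}\label{EQN:Q}
J':=\EE^\QQ\Big[\xi+\int_0^T\big(L(\bX,\alpha)-L(\bX,\ba)\big)dt\Big]=J(\ba)+\EE\Big[D\,\one_F\int_r^u\Gamma\,dt\Big].
\end{equation}
Here we wrote $U\cdot dW=U\cdot dW'+U\cdot\theta\,dt$. The $dW'$ integral has $\QQ$-mean zero by the Burkholder--Davis--Gundy inequality, since $\EE[D(\int_0^T|U|^2dt)^{1/2}]<\infty$.

\emph{We have $J'\ge J(\ba)$.} The control $\alpha$ need not be adapted to $W'$, so we represent it as a mixture of admissible controls. Up to null sets, $\ba$ is a Borel non-anticipating functional of $W$, and $\one_F$ is a Borel function of $W(\cdot\wedge r)$. Put $\eta:=W(\cdot\wedge u)$. We have $W'=W$ on $[0,r]$, and $W'=W$ at all times outside $F$. Moreover $W=\eta+W'-W'(\cdot\wedge u)$. Hence
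\[
\alpha(t)=\Psi(t,W'(\cdot\wedge t),\eta)
\]
for an $A$-valued Borel map $\Psi$ that does not depend on its last argument when $t\le u$.

Every probability kernel with values in a Polish space can be written as the law of $f(w,\lambda)$, with $f$ measurable and $\lambda$ uniform on $[0,1]$, see \cite[Lemma~3.22]{Kal}. Apply this to the conditional $\QQ$-law of $\eta$ given $W'(\cdot\wedge u)=w$. The increments of $W'$ after $u$ are $\QQ$-independent of $\cF_u$. Therefore $(W',\alpha)$ has under $\QQ$ the law that $(W,\alpha_\lambda)$ has under $\PP\otimes d\lambda$, where
\[
\alpha_\lambda(t):=\Psi\big(t,W(\cdot\wedge t),f(W(\cdot\wedge u),\lambda)\big).
\]
For each fixed $\lambda$ this control belongs to $\cA$. Each stage of the state equation is solved by Picard iteration and ends at a measurable function of the path. Consequently the joint law of noise and control determines the expected cost, and the independent parameter $\lambda$ may be frozen. Thus $J'=\int_0^1J(\alpha_\lambda)\,d\lambda\ge J(\ba)$.

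\emph{Conclusion.} The last term of \eqref{EQN:Q} is therefore non-negative. Since $\EE(D-1)^2\le e^{C(u-r)}-1$, the Cauchy--Schwarz inequality gives
\[
\EE\Big[\one_F\int_r^u\Gamma\,dt\Big]\ge-C(u-r)\Big(\EE\int_r^u\Gamma^2dt\Big)^{1/2},
\]
with $C$ independent of $r,u,F$. Apply this to $N$ equal subintervals of $(r,u]$, with the same $F$, and add. The right-hand sides sum to at least $-CTN^{-1/2}\|\Gamma\|_{L^2}$. Letting $N\to\infty$, we find that $\Gamma$ has a non-negative integral over every set $(r,u]\times F$ with $F\in\cF_r$. By the monotone class theorem the same holds over every predictable set. As $\Gamma$ agrees a.e.\ with a predictable process, $\Gamma\ge0$ a.e.
\end{proof}

\end{document}
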